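# Completing the Square: A Short Proof of the McIver–Morgan–Kaminski–Katoen Rule for Almost-Sure Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** McIver, Morgan, Kaminski and Katoen gave a rule for almost-sure termination of loops with probabilistic and demonic choice. It asks for an invariant and a non-negative super-martingale that drops, on each iteration, by an amount and with a probability bounded below by positive antitone functions of its value. We prove the rule sound, with its original hypotheses and in its original program logic, by applying the loop body to one quadratic inequality. The proof uses no earlier loop rule, zero-one law, optional stopping or martingale convergence. Under the same hypotheses it also bounds the probability that the loop runs for more than a given number of iterations.

## 1 Introduction

A probabilistic loop terminates *almost surely* if it stops with probability one, however its demonic choices are resolved. A basic example is the symmetric random walk on the integers,

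$$\mathtt{while}\,(x\neq0)\ \{\,x:=x-1\ \ {}_{1/2}\oplus\ \ x:=x+1\,\}. \tag{1}$$

Its natural variant $|x|$ is unbounded and does not decrease even on average. The rule of McIver, Morgan, Kaminski and Katoen [2018, Thm. 4.1], henceforth *MMKK*, nevertheless proves termination with that variant.

MMKK's soundness proof builds a second loop, which also stops when the variant exceeds a threshold. It rounds the variant to an integer and applies an earlier variant rule, itself based on a zero-one law, to show that the second loop terminates. Another imported theorem, a form of optional stopping, shows where that loop is likely to exit. A fixed-point lemma then compares the two loops.

**The contribution of this paper** is a proof of the same theorem that needs none of those steps. It uses two facts about programs: a loop's termination probability satisfies the loop's unfolding equation, and programs preserve a simple kind of linear inequality. The first is part of the definition of a loop. The second is routine, and we prove it too. As in MMKK, the state space may be infinite, the variant may be unbounded, and the body may contain demonic choice and further loops.

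## 2 Overview

Write $V$ for the variant and choose a threshold $H>0$. Informally, the argument is this:

> Put $W=\max\{1-V/H,\,0\}$. While the loop is running and $W>0$, an iteration does not lower the mean of $W$, and with at least a fixed probability it moves $W$ by at least a fixed amount. So it raises the mean of $W^2$ by at least a fixed $\delta>0$. Hence any bound on the excess of $W^2$ over the termination probability can be lowered by $\delta$, until it is zero. Finally, $W^2\to1$ as $H\to\infty$.

Section 3 fixes notation, and §4 states and proves the theorem. Section 5 gives two examples. Sections 6 and 7 credit earlier ideas and compare proofs, and §8 discusses scope.

## 3 Preliminaries

### 3.1 The Language and Its Semantics

Let $\Sigma$ be the set of states. A *predicate* is a subset $G$ of $\Sigma$, and $[G]$ is its indicator function. An *expectation* is a function $\Sigma\to[0,\infty]$. Arithmetic and order on expectations are pointwise, with $0\cdot\infty=0$, and we identify numbers with constant functions. We write $a\ominus b$ for $\max\{a-b,0\}$. *Antitone* means non-increasing.

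The programs $C$ of pGCL and their weakest pre-expectations are as follows [McIver and Morgan 2005].

| $C$ | $\mathsf{wp}.C.f$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $x:=e$ | $f[x/e]$ |
| $\mathtt{if}\,(G)\,\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[G]\cdot\mathsf{wp}.C_1.f+[\neg G]\cdot\mathsf{wp}.C_2.f$ |
| $C_1\ {}_q\oplus\ C_2$ | $q\cdot\mathsf{wp}.C_1.f+(1-q)\cdot\mathsf{wp}.C_2.f$ |
| $C_1\ \Box\ C_2$ | $\min\{\mathsf{wp}.C_1.f,\ \mathsf{wp}.C_2.f\}$ |
| $C_1;\,C_2$ | $\mathsf{wp}.C_1.(\mathsf{wp}.C_2.f)$ |
| $\mathtt{while}\,(G)\,\{C'\}$ | least fixed point of $X\mapsto[\neg G]\cdot f+[G]\cdot\mathsf{wp}.C'.X$ |

The probability $q$ may depend on the state, and $\Box$ is demonic choice. The value of $\mathsf{wp}.C.1$ at a state is the guaranteed probability of termination from that state.

### 3.2 Programs Preserve Linear Inequalities

**Lemma 3.1.** *Let $C$ be a pGCL program, let $f_1,\dots,f_k,g$ be expectations, and let $a_1,\dots,a_k,c$ be non-negative reals. Then*

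$$\sum_i a_i\,f_i\ \le\ g+c\qquad\text{implies}\qquad\sum_i a_i\cdot\mathsf{wp}.C.f_i\ \le\ \mathsf{wp}.C.g+c .$$

This is a form of the standard *sublinearity* of $\mathsf{wp}$ [Morgan, McIver and Seidel 1996]. Operationally it says only that one may take expected values on both sides of an inequality. Appendix A checks it directly from the table.

## 4 A Short Proof of the Rule

### 4.1 Statement and Informal Explanation

**Theorem 4.1 (MMKK's variant rule).** *Let $I,G$ be predicates, $\mathit{Com}$ a pGCL program, and $V\colon\Sigma\to\mathbb R_{\ge0}$ a possibly unbounded function. Let $p\colon\mathbb R_{\ge0}\to(0,1]$ and $d\colon\mathbb R_{\ge0}\to\mathbb R_{>0}$ be antitone on $\mathbb R_{>0}$. Assume:*

- *(i) (Invariance)* $\ [G\wedge I]\le\mathsf{wp}.\mathit{Com}.[I]$.
- *(ii) (Positivity)* $\ G\wedge I\Rightarrow V>0$.
- *(iii) (Progress) For every real $R>0$,* $\ p(R)\cdot[G\wedge I\wedge V{=}R]\le\mathsf{wp}.\mathit{Com}.[V\le R-d(R)]$.
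- *(iv) (Super-martingale) For every real $H>0$,* $\ [G\wedge I]\cdot(H\ominus V)\le\mathsf{wp}.\mathit{Com}.(H\ominus V)$.

*Then* $\ [I]\le\mathsf{wp}.\,\mathtt{while}\,(G)\,\{\mathit{Com}\}\,.1$.

The proof rests on the identity

$$2wW+(W-w)^2\ =\ W^2+w^2,$$

where $W$ is as in §2 and the number $w$ is its value before an iteration. Condition (iv) bounds the mean of the first term from below, and (iii) does the same for the second. Step A turns this into a statement about one unfolding of the loop, and Step B repeats that unfolding.

### 4.2 Rigorous Proof of Theorem 4.1

*Proof.* Let $\Phi(X)=[\neg G]+[G]\cdot\mathsf{wp}.\mathit{Com}.X$, and let $T=\mathsf{wp}.\,\mathtt{while}\,(G)\,\{\mathit{Com}\}\,.1$. By definition $T=\Phi(T)$. Fix $H>0$ and put

$$W=\frac{H\ominus V}{H},\qquad \varepsilon=\frac{d(H)}{H},\qquad \delta=p(H)\,\varepsilon^2 .$$

Thus $0\le W\le1$ and $\delta>0$.

**A. One unfolding lowers the error by $\delta$.** We show, for every expectation $X$ and real $m\ge0$, that

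$$W^2\le X+m\ \text{ on } I\qquad\text{implies}\qquad W^2\le\Phi(X)+(m\ominus\delta)\ \text{ on } I. \tag{2}$$

Take $\sigma\in I$, and write $v=V(\sigma)$ and $w=W(\sigma)$. If $\sigma\notin G$ then $\Phi(X)(\sigma)=1$, and if $v\ge H$ then $w=0$. In both cases the conclusion holds at $\sigma$.

Otherwise $\sigma$ satisfies $G\wedge I$, and $0<v<H$ by (ii). Hence $p(v)\ge p(H)$ and $d(v)\ge d(H)$. Let $D$ be the predicate $V\le v-d(v)$. On $D$ we have $W\ge1-V/H\ge w+\varepsilon$, so $\varepsilon^2[D]\le(W-w)^2$ everywhere. Therefore, on all of $\Sigma$,

$$[I]+2wW+\varepsilon^2[D]\ \le\ [I]+W^2+w^2\ \le\ X+(1+m+w^2). \tag{3}$$

The second inequality holds on $I$ by the hypothesis of (2), and outside $I$ because $W^2\le1$.

Apply Lemma 3.1, with $C=\mathit{Com}$, to the two ends of (3), and evaluate at $\sigma$. By (i), by (iv), and by (iii) with $R=v$, the three terms on the left contribute respectively

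$$\mathsf{wp}.\mathit{Com}.[I](\sigma)\ge1,\qquad \tfrac{2w}{H}\,\mathsf{wp}.\mathit{Com}.(H\ominus V)(\sigma)\ge2w^2,\qquad \varepsilon^2\,\mathsf{wp}.\mathit{Com}.[D](\sigma)\ge\delta .$$

On the right, $\mathsf{wp}.\mathit{Com}.X(\sigma)=\Phi(X)(\sigma)$ because $\sigma\in G$. So

$$1+2w^2+\delta\ \le\ \Phi(X)(\sigma)+1+m+w^2 .$$

That is, $w^2\le\Phi(X)(\sigma)+m-\delta$, which proves (2).

**B. The loop terminates almost surely from $I$.** Trivially $W^2\le T+1$. Since $\Phi(T)=T$, applying (2) $\lceil1/\delta\rceil$ times with $X=T$ gives $W^2\le T$ on $I$. This holds for every $H>0$, and at each state $W\to1$ as $H\to\infty$. Hence $[I]\le T$. ∎

### 4.3 A Tail Bound from the Same Step

Let $T_n=\Phi^n([\neg G])$, the guaranteed probability that the loop exits after at most $n$ iterations.

**Corollary 4.2.** *Assume the hypotheses of Theorem 4.1. For every $H>0$ and every integer $n\ge H^2/\big(p(H)\,d(H)^2\big)$, we have $1-T_n\le2V/H$ on $I$. In particular, if $p$ and $d$ are constant then for all $n\ge1$*

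$$1-T_n\ \le\ \frac{2V}{d\sqrt{pn}}\qquad\text{on } I.$$

*Proof.* Start from $W^2\le[\neg G]+1$ and apply (2) $n$ times. Since $n\delta\ge1$, we obtain $T_n\ge W^2\ge1-2V/H$ on $I$. For constant $p$ and $d$, take $H=d\sqrt{pn}$. ∎

## 5 Case Studies

Both loops below are examples from MMKK. In each, $I$ is true, there is no demonic choice, and an iteration preserves the mean of $V$. Condition (iv) then follows from the convexity of $t\mapsto H\ominus t$.

### 5.1 The Symmetric Random Walk

For loop (1), take $V=|x|$, $p=1/2$ and $d=1$. If $H$ is an integer and $0<|x|<H$, an iteration changes $W$ by $\pm1/H$ with equal probability. At such states

$$\mathsf{wp}.\mathit{Com}.W=W\qquad\text{but}\qquad\mathsf{wp}.\mathit{Com}.W^2=W^2+1/H^2 .$$

This shows the purpose of the square: $W$ itself offers no gain with which to lower the error in Step A. Corollary 4.2 gives $1-T_n\le2\sqrt2\,|x|/\sqrt n$, which has the classical order $n^{-1/2}$.

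### 5.2 The Escaping Spline

For $x\in\mathbb N$, consider

$$\mathtt{while}\,(x>0)\ \{\,x:=0\ \ {}_{1/(x+1)}\oplus\ \ x:=x+1\,\}.$$

The theorem applies with $V=x$, $p(v)=1/(v+1)$ and $d=1$. Corollary 4.2 gives $1-T_n\le2x/H$ once $n\ge H^2(H+1)$, a bound of order $n^{-1/3}$. For $x>0$ the exact value is $\prod_{k=x}^{x+n-1}\frac{k}{k+1}=\frac{x}{x+n}$. So the corollary is not always sharp.

## 6 Review of the Mathematical Literature

Squaring a process to turn its fluctuations into drift is a classical device. It gives the expected duration of gambler's ruin, and it is combined with optional stopping in the hitting-time bounds of Luby, Randall and Sinclair [2001] and of Levin, Peres and Wilmer [2009, Ch. 17]. We borrow that device. What we add is the direct comparison (2) between the truncated square and the loop's fixed point, which makes stopping arguments unnecessary.

Classical theory also suggests a quick route to the rule, which we outline for comparison. Under a fixed scheduler, Doob's convergence theorem makes $V$ converge, and hence stay bounded, on almost every run. Lévy's conditional Borel–Cantelli lemma gives infinitely many drops of a fixed size on almost every bounded non-terminating run, contradicting convergence. (For both theorems see Williams [1991].)

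That route is brief because the two theorems do the work. To reach Theorem 4.1 it must also construct a measure on runs, recover the usual super-martingale property from (iv), and relate schedulers to $\mathsf{wp}$. Section 4.2 requires none of this.

## 7 Review of Related Work on Probabilistic Termination

**MMKK** use the structure described in §1. Their two imported loop theorems are Lemmas 2.7.1 and 2.4.1 of McIver and Morgan [2005]. Step A replaces both, together with the auxiliary loop, the rounding and the comparison lemma. The truncation $H\ominus V$ and the final limit in $H$ are theirs.

**McIver and Morgan [2016]** prove an earlier form of the rule for transition systems, using a zero-one law and then the expected value of $V$ on exit from $0<V\le H$. Their §5 contains the closest precursor of our argument: a suitable strictly concave function of $V$, such as a logarithm, turns progress into strict expected decrease. They use this to relate two termination rules, and soundness still comes from the zero-one law. Our $1-W^2$ is also a concave function of $V$. Because it is constant above $H$, a single $\delta$ serves at every state where anything remains to be proved.

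**Kenyon-Roberts and Ong [2021, Thm. V.4]** and **Takisaka, Qing and Zhang [2026, §5.2]** prove soundness for super-martingales whose expected decrease is bounded below by a positive antitone function. These are results about stochastic processes. Deriving Theorem 4.1 from them takes a concave transformation and a passage between semantics, in addition to their own proofs.

**Majumdar and Sathiyanarayana [2024]** separate the super-martingale from the variant. They prove their rule sound by partitioning the runs and using variant arguments and martingale theory, including Doob's theorem. They also prove MMKK's rule relatively complete for their program model.

**Huang, Fu and Chatterjee [2018]** assume a uniform lower bound on the expected absolute change of the variant. By optional stopping for an exponential martingale, they obtain tails $O(n^{-1/2})$ with bounded differences and $O(n^{-1/6})$ without. Under the stronger progress assumption of constant $p$ and $d$, Corollary 4.2 gives $O(n^{-1/2})$ with no bound on differences.

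Finally, Step B is an elementary instance of a known principle: a suitably strict inequality can certify a lower bound on a least fixed point. See the $\gamma$-scaled certificates of **Urabe, Hara and Hasuo [2017]** and the unique-fixed-point method of **Kura, Unno and Tsukada [2026]**.

## 8 Scope, Limitations and Caveats

### 8.1 Which Demonic Choices Are Allowed?

MMKK's imported theorems are set in a model whose sets of outcomes are topologically closed. Their §8.1 therefore excludes a body that chooses an arbitrary natural number.

Our proof needs only that the body satisfy the implication of Lemma 3.1. Suppose the body assigns to each state $\sigma$ any non-empty set $K(\sigma)$ of discrete sub-distributions, and define

$$\mathsf{wp}.\mathit{Com}.f(\sigma)=\inf_{\mu\in K(\sigma)}\mathrm E_\mu f .$$

If $\sum_i a_if_i\le g+c$, then every $\mu\in K(\sigma)$ satisfies

$$\sum_i a_i\cdot\mathsf{wp}.\mathit{Com}.f_i(\sigma)\ \le\ \sum_i a_i\,\mathrm E_\mu f_i\ \le\ \mathrm E_\mu g+c .$$

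Taking the infimum over $\mu$ gives the implication. So Theorem 4.1 and Corollary 4.2 hold for such bodies too, with the loop still interpreted as a least fixed point.

### 8.2 What Is Not Claimed

The rule is MMKK's, and our contribution is the proof. We prove nothing about completeness or about finding variants. We also do not treat continuous distributions, which lie outside MMKK's theorem.

## 9 Conclusion

The invariance, super-martingale and progress conditions of MMKK's rule bound the three terms on the left of inequality (3). Applying the loop body to that inequality lowers an error bound by a fixed amount. Soundness follows from finitely many such steps and one limit of real numbers.

## Appendix A. Proof of Lemma 3.1 [from §3.2]

We use induction on $C$, for all $f_i$, $g$, $a_i$ and $c$ at once. The case $k=1$, $a_1=1$, $c=0$ is monotonicity, so the induction also shows that the least fixed points in the table exist.

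*Skip and assignment.* Evaluate the hypothesis at the current or updated state.

*Conditional and probabilistic choice.* At each state, the conclusion is a convex combination of the conclusions for $C_1$ and $C_2$.

*Demonic choice.* For $j=1,2$ we have

$$\sum_i a_i\cdot\mathsf{wp}.(C_1\,\Box\,C_2).f_i\ \le\ \sum_i a_i\cdot\mathsf{wp}.C_j.f_i\ \le\ \mathsf{wp}.C_j.g+c .$$

Take the minimum over $j$.

*Sequential composition.* Apply the induction hypothesis for $C_2$ and then for $C_1$.

*Loop.* Write $F_f(X)=[\neg G]\cdot f+[G]\cdot\mathsf{wp}.C'.X$, and let $Y$ be the least fixed point of $F_g$. The hypothesis (outside $G$) and the induction hypothesis for $C'$ (on $G$) show that

$$\sum_i a_iX_i\le Y+c\qquad\text{implies}\qquad\sum_i a_i\,F_{f_i}(X_i)\ \le\ F_g(Y)+c\ =\ Y+c .$$

The inequality on the left holds when every $X_i$ is $0$. It also passes to suprema of increasing chains of tuples $(X_1,\dots,X_k)$, since finite sums commute with those suprema. It therefore holds at every stage, finite or transfinite, of the simultaneous iteration of the $F_{f_i}$ from $0$. That iteration reaches their least fixed points, which are the $\mathsf{wp}.C.f_i$. ∎
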